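# Optimal Trade-offs between Size and Binary Variables in Rank-One-Based Relaxations of the Pooling Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the pooling problem, the flows through a pool form a nonnegative rank-one matrix with bounds on its row sums, column sums and overall sum. The known description of the convex hull of these matrices has exponential size, so compact linear and mixed-integer relaxations are used instead. We ask how small a relaxation can be if it may use $B$ binary variables and must stay within distance $\varepsilon$ of the convex hull, relative to the pool capacity. For $m\times n$ matrices with $m\le n$, and over a wide range of parameters, we prove that the worst-case answer is

$$\exp\left(\Theta\left(\frac{\ln\frac{m}{B+1}\,\ln\frac{n}{B+1}}{-\ln(1-\varepsilon^2)}\right)\right)$$

up to a factor polynomial in $n$. Linear constraints attain this size, and the lower bound also holds for second-order cone and semidefinite constraints. In particular, for $m=n$ and fixed $\varepsilon$, the number of binary variables that is necessary and sufficient for polynomial size is $n\exp(-\Theta(\sqrt{\ln n}))$.

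**Keywords:** pooling problem; convexification; extended formulations; mixed-integer programming

## 1 Introduction

Refineries and mines often mix raw materials in intermediate tanks before blending them into products. Every stream leaving such a tank has the same composition. This requirement turns a network flow model into a nonconvex problem, the *pooling problem* of Haverly (1978). Its dual bounds usually come from linear programming (LP) relaxations (Tawarmalani and Sahinidis, 2002; Alfaki and Haugland, 2013) or from mixed-integer programming (MIP) relaxations based on discretization (Dey and Gupte, 2015; Gupte et al., 2017).

Dey et al. (2020) expressed the mixing requirement as a rank-one constraint on the matrix of decomposed flows at a pool. They obtained a compact LP for the convex hull when the row bounds or the column bounds are dropped. Jalilian and Kocuk (2023) kept both families of bounds and described the hull by a second-order cone formulation of exponential size. They also proposed a compact polyhedral outer-approximation and compared it with MIP relaxations that have a few binary variables per row or column. In their experiments, the MIP relaxations generally gave stronger bounds at a higher cost.

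This comparison suggests a question that, to our knowledge, has not been asked. *For a prescribed distance from the convex hull, how much formulation size can a given number of binary variables save?*

Without binary variables, upper bounds follow from known arguments. The chain rule for mutual information gives convergence rates for lift-and-project hierarchies (Raghavendra and Tan, 2012; Brandão and Harrow, 2013), including hierarchies for constrained bilinear programs (Berta et al., 2022). These arguments lead to quasi-polynomial size. Nearly matching bounds on running time are known for the related problems of free games and densest subgraphs, assuming the exponential time hypothesis (Aaronson et al., 2014; Braverman et al., 2017).

Unconditional lower bounds for semidefinite relaxations of combinatorial problems were developed by Lee et al. (2015). Exponential or nearly exponential bounds are now available for matching (OpenAI, 2026) and for constraint satisfaction (Kothari and Lin, 2026; Pelleriti and Pokutta, 2026). Gharibian et al. (2026) study the corresponding question for separable quantum states. Hildebrand et al. (2017) and Cevallos et al. (2018) transfer LP lower bounds to MIP formulations by eliminating the integer variables, at a cost at least exponential in their number. Since our set has quasi-polynomial convex approximations, that approach cannot exclude more than $O(\ln^2 n)$ binary variables at fixed error.

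We answer the question up to constants in the exponent. For the upper bound, we spend the binary variables on the few large flows and convexify the remaining flows on random samples of columns. For the lower bound, we remove the binary variables by concentration of measure, with only an additive increase in size. We then bound the size of convex relaxations by adapting a smoothing argument of OpenAI (2026) to exponentially large alphabets. No complexity assumption is used.

Section 2 states and proves the trade-off. Section 3 translates it into a statement about duality gaps of pooling instances, and Section 4 concludes.

**Notation:** We write $[n]=\{1,\dots,n\}$, $e$ for the all-ones vector, $\mathbf 1_I$ for the indicator vector of $I$, and $\Delta_n$ for the probability simplex. The sum of the absolute values of the entries of $X$ is $\|X\|_1$, and the Frobenius and nuclear norms are $\|X\|_F$ and $\|X\|_*$. The *distance* between $X$ and $Y$ is $\frac12\|X-Y\|_1$. The ball $\mathcal B(\eta)=\{X\in\mathbb R^{m\times n}:\frac12\|X\|_1\le\eta\}$ has an extended formulation with $2mn+1$ inequalities. For a random matrix $F$, we put $\|F\|_{L^2}=(\mathbb E\|F\|_F^2)^{1/2}$.

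## 2 Main Results

Given nonnegative bounds $(l,u,l',u',L,U)$, consider the sets

$$\mathcal T=\{X\in\mathbb R_+^{m\times n}:\ l\le Xe\le u,\ \ l'\le X^\top e\le u',\ \ L\le e^\top Xe\le U\},$$

$$\tilde{\mathcal T}=\{X\in\mathcal T:\operatorname{rank}(X)\le1\},\qquad \mathcal C=\operatorname{conv}(\tilde{\mathcal T}).$$

We assume that $\mathcal T\neq\emptyset$. A *formulation of size $r$ with $B$ binary variables* is a description

$$\mathcal R=\{X:\ \exists\, y\in\mathbb R^{p},\ z\in\{0,1\}^B \text{ with } (X,y,z)\in\mathcal L,\ \mathcal A(X,y,z)\succeq0\},$$

where $\mathcal L$ is an affine subspace and $\mathcal A$ is an affine map into the symmetric matrices of order $r$. The formulation is *linear* if $\mathcal A$ is diagonal, in which case $r$ counts the inequalities. A second-order cone constraint of dimension $k$ can be written as a block of order $k$. We call $\mathcal R$ a *relaxation with error at most $\varepsilon$* if

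$$\tilde{\mathcal T}\subseteq\mathcal R\subseteq\mathcal C+\mathcal B(\varepsilon U).$$

The set $\mathcal T$, which ignores the rank constraint, has error at most $1$. We therefore take $0<\varepsilon<1$ and define

$$\delta(\varepsilon)=-\ln(1-\varepsilon^2),\qquad \mu=\frac m{B+1},\qquad \nu=\frac n{B+1},\qquad \Phi=\frac{\ln\mu\,\ln\nu}{\delta(\varepsilon)}.$$

**Theorem 1.** *There are absolute constants $c_0,c_1>0$ such that the following holds whenever $3\le m\le n$, $B\ge0$ and*

$$\mu\ge\left(\frac{\ln n}{\varepsilon(1-\varepsilon)}\right)^{c_1}.\tag{1}$$

*(a) For every choice of bounds, $\tilde{\mathcal T}$ has a linear relaxation with at most $B$ binary variables, error at most $\varepsilon$, and size at most $n^{c_1}\exp(c_1\Phi)$.*

*(b) For some choice of bounds, every relaxation of $\tilde{\mathcal T}$ with at most $B$ binary variables and error at most $\varepsilon$ has size at least $\exp(c_0\Phi)$.*

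**Corollary 1.** *Let $m=n\to\infty$, and fix $\varepsilon,a\in(0,1)$ and $K\ge2c_1$. In the worst case over the bounds, the following hold for both linear and semidefinite formulations.*

1. *The least number of binary variables that permits size $n^K$ and error $\varepsilon$ is $n\exp(-\Theta(\sqrt{\ln n}))$.*
2. *For every $0\le B\le n^{1-a}$, the least size that permits error $\varepsilon$ is $n^{\Theta(\ln n)}$.*
3. *Size $n^K$ with at most $n^{1-a}$ binary variables forces error at least $1-n^{-\Omega(1)}$.*

*Proof.* If $B+1=\lceil n\exp(-b\sqrt{\ln n})\rceil$, then (1) holds for large $n$, and $\Phi=(1+o(1))b^2\ln n/\delta(\varepsilon)$. The first claim follows from (a) with a small constant $b$ and from (b) with a large one. For the second, use (a) with $B=0$ and (b) with $B=\lfloor n^{1-a}\rfloor$. For the third, use (b) with this $B$ and error $1-n^{-b}$, where $0<b<\min\{a/c_1,\ c_0a^2/K\}$, and note that $\delta(1-n^{-b})\le b\ln n$. ∎

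The third claim covers the row-column relaxation of Jalilian and Kocuk (2023), with all of their valid inequalities added.

We prove Theorem 1 in three stages. Section 2.1 gives small polyhedral outer-approximations when the capacities are not much larger than the flow. Section 2.2 uses binary variables to reach that situation, and Section 2.3 proves the lower bound.

We take $c_1$ large, so that (1) makes $\mu$ exceed every fixed power of $\ln n/\gamma$ that occurs below, where $\gamma=\varepsilon(1-\varepsilon)/8$. We will use

$$\varepsilon^2\le\delta(\varepsilon)\le\frac{\ln\mu}{c_1},\qquad \delta(\varepsilon)\le2\delta(\varepsilon-\gamma),\qquad \delta(\varepsilon+2\gamma)\le2\delta(\varepsilon).\tag{2}$$

The last two inequalities hold because $b^2-a^2\le a^2(1-a^2)$ implies $\delta(b)\le2\delta(a)$. Also, if $X$ and all members of a compact convex set $\mathcal K$ have overall sum one, the minimax theorem gives

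$$\min_{Y\in\mathcal K}\tfrac12\|X-Y\|_1=\max_{G\in[0,1]^{m\times n}}\Big(\langle G,X\rangle-\max_{Y\in\mathcal K}\langle G,Y\rangle\Big).\tag{3}$$

### 2.1 Polyhedral Outer-approximations

#### 2.1.1 A Hierarchy Obtained by RLT

We first apply the reformulation-linearization technique (RLT), multiplying the constraints of $\mathcal T$ by products of $k\ge1$ column proportions. Let $\mathcal H_k$ be the set of matrices $X=\sum_{\mathbf j\in[n]^k}Y^{\mathbf j}$ such that

$$\tau_{\mathbf j}\ge0,\qquad \sum_{\mathbf j}\tau_{\mathbf j}=1,\qquad Y^{\mathbf j}\in\tau_{\mathbf j}\mathcal T,\qquad Y^{(j_1,\dots,j_k)}_{i,\,j_{k+1}}\text{ is symmetric in }j_1,\dots,j_{k+1}.$$

This is a linear formulation of size at most $8mn^{k+1}$. The next proposition is the chain-rule argument cited in the introduction, applied to our set.

**Proposition 1.** *We have $\tilde{\mathcal T}\subseteq\mathcal H_k\subseteq\mathcal T$. Let $\kappa\ge\min\{m,\,e^\top u/L\}$, where the minimum is $m$ if $L=0$. For every $X\in\mathcal H_k$, some $\bar X\in\mathcal C$ with the same row and column sums satisfies*

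$$\tfrac12\|X-\bar X\|_1\le\|X\|_1\sqrt{1-\kappa^{-1/k}}.$$

*Proof.* Write $X\in\tilde{\mathcal T}$ as $at^\top$ with $t\in\Delta_n$. The choice $\tau_{\mathbf j}=t_{j_1}\cdots t_{j_k}$ and $Y^{\mathbf j}=\tau_{\mathbf j}X$ shows that $X\in\mathcal H_k$. The second inclusion follows from the convexity of $\mathcal T$.

Now let $X\in\mathcal H_k$. If $X=0$, take $\bar X=0$. Otherwise, $Y/\|X\|_1$ is the joint distribution of random indices $(\mathsf i,\mathsf j_1,\dots,\mathsf j_{k+1})$. The mutual information $I(\mathsf i;\mathsf j_1,\dots,\mathsf j_k)$ is at most $\ln m$. If $L>0$, the probability of row $i$ given $\mathsf j_1,\dots,\mathsf j_k$ is at most $u_i/L$. The relative entropy of this conditional distribution with respect to $u/e^\top u$ is then at most $\ln(e^\top u/L)$, and its average bounds the mutual information. By the chain rule, some $h\in[k]$ satisfies

$$I(\mathsf i;\mathsf j_h\mid \mathsf j_1,\dots,\mathsf j_{h-1})\le(\ln\kappa)/k.\tag{4}$$

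For $\mathbf a\in[n]^{h-1}$, let $Z^{\mathbf a}$ and $\theta_{\mathbf a}$ be the sums of $Y^{\mathbf j}$ and $\tau_{\mathbf j}$ over all $\mathbf j$ that begin with $\mathbf a$. Then $Z^{\mathbf a}\in\theta_{\mathbf a}\mathcal T$. Put $\bar Z^{\mathbf a}=(Z^{\mathbf a}e)(e^\top Z^{\mathbf a})/\|Z^{\mathbf a}\|_1$, or zero if $Z^{\mathbf a}=0$. This matrix has the row and column sums of $Z^{\mathbf a}$, so it lies in $\theta_{\mathbf a}\tilde{\mathcal T}$. Hence $\bar X=\sum_{\mathbf a}\bar Z^{\mathbf a}\in\mathcal C$.

By the symmetry between $\mathsf j_h$ and $\mathsf j_{k+1}$, the left side of (4) is the relative entropy of the array $Z/\|X\|_1$ with respect to $\bar Z/\|X\|_1$. Two distributions with relative entropy $D$ are at distance at most $\sqrt{1-\exp(-D)}$ (Bretagnolle and Huber, 1979). Summing over $\mathbf a$ does not increase the distance. ∎

#### 2.1.2 A Smaller Outer-approximation Obtained by Sampling

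We next replace the factor $n^k$ in the size by a power of the total column capacity. The proof combines subsampling, as used for dense optimization problems (Alon et al., 2003; Aaronson et al., 2014), with the argument of Newman (1991) for fixing a short list of samples.

**Proposition 2.** *Suppose that $l=0$, $l'=0$, $L=U=1$, $e^\top u\le\kappa\le\kappa'$ and $e^\top u'\le\kappa'$. For $k\ge1$ and $0<\eta\le\frac12$, there is a linear relaxation $\mathcal W\subseteq\mathcal T$ without binary variables that has error at most $\sqrt{1-\kappa^{-1/k}}+\eta$ and size $(mn)^{O(1)}(\kappa'/\eta)^{O(k)}$.*

*Proof.* Let $\Lambda=e^\top u'\ge1$ and $N=\lceil(64\kappa'^2/\eta)^2\rceil$. Let $\mathcal C^*$ and $\mathcal H_k^*$ be the hull and the hierarchy for $m\times N$ matrices with row capacities $u$, column capacities $\Lambda/N$, and overall sum one. For $\omega\in[n]^N$, let $\iota_\omega:\mathbb R^{m\times N}\to\mathbb R^{m\times n}$ add column $t$ into position $\omega_t$. This map does not increase distances. Draw the $\omega_t$ independently from the distribution $u'/\Lambda$.

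Fix $G\in[0,1]^{m\times n}$ with columns $G_j$. Let $h(G)$ and $h_\omega(G)$ be the maxima of $\langle G,\cdot\rangle$ over $\mathcal C$ and $\iota_\omega\mathcal C^*$. Once the row sums $p$ of a rank-one matrix are fixed, the choice of its column sums is a continuous knapsack problem. LP duality therefore gives

$$h(G)=\max_{p\in\Delta_m,\ p\le u}\ \min_{0\le\lambda\le1}\Big\{\lambda+\Lambda\,\mathbb E\,(p^\top G_{\omega_1}-\lambda)_+\Big\}.$$

The same formula, with the empirical mean over $\omega_1,\dots,\omega_N$, gives $h_\omega(G)$. Let $\sigma_t$ be independent uniform signs. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) each cost a factor of two, so

$$\mathbb E|h_\omega(G)-h(G)|\le\frac{4\Lambda}{N}\,\mathbb E\sup_{p,\lambda}\Big|\sum_t\sigma_t(p^\top G_{\omega_t}-\lambda)\Big|\le\frac{4\Lambda(e^\top u+1)}{\sqrt N}\le\frac\eta8.$$

Here we bounded the supremum by $\sum_iu_i|\sum_t\sigma_tG_{i\omega_t}|+|\sum_t\sigma_t|$.

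Both $h$ and $h_\omega$ take values in $[0,1]$ and are $1$-Lipschitz in the maximum norm. The cube $[0,1]^{m\times n}$ has an $\eta/8$-net of at most $(9/\eta)^{mn}$ points. By Hoeffding's inequality and a union bound, there are $T=O(mn/\eta^3)$ samples $\omega^1,\dots,\omega^T$ for which the average of the $h_{\omega^s}$ is within $\eta/8$ of its expectation on the net. This average is within $\eta/2$ of $h$ on the whole cube.

By (3), the sets $\mathcal C$ and $\frac1T\sum_s\iota_{\omega^s}\mathcal C^*$ are within Hausdorff distance $\eta/2$. By Proposition 1, the set

$$\mathcal W=\mathcal T\cap\Big(\frac1T\sum_{s=1}^T\iota_{\omega^s}\mathcal H_k^*+\mathcal B(\eta/2)\Big)$$

is therefore a relaxation with the stated error. Its size is at most $8TmN^{k+1}+O(mn)$. ∎

### 2.2 A Mixed-Integer Outer-approximation

Only a few rows and columns can carry much more than their lower bounds. We record these large excesses with binary variables. The remaining flows have small capacities, and Proposition 2 applies to them.

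*Proof of Theorem 1(a).* Let $k=\lceil4\ln\mu/\delta(\varepsilon)\rceil$. By (2),

$$k\ln\nu=O(\Phi),\qquad \sqrt{1-\mu^{-2/k}}\le\varepsilon-\gamma.\tag{5}$$

If $B+1\le\sqrt m$, then $m\le\mu^2$ and $n\le\nu^2$, so $\mathcal H_k$ has the required error and size. Assume from now on that $B+1>\sqrt m$. We may also assume that $\mathcal T\ne\{0\}$ and, after scaling, that $U=1$. Put

$$\eta=\gamma/7,\qquad \ell=\lceil\log_2(n+1)\rceil,\qquad H=\lfloor B/(2\ell)\rfloor,\qquad \theta=1/(\eta H).$$

By (1), we have $B\ge4\ell$, and hence $H\ge(B+1)/(4\ell)$.

**Step 1: Rounding.** Let $[s_-,s_+]$ be the range of $\|X\|_1$ on $\mathcal T$. Let $s$ range over the positive numbers in this interval of the form $s_+-i\eta$ with $i$ an integer. Let $\alpha,\beta$ range over the multiples of $\eta$ in $[0,1]$. With $v=\min\{u-l,\theta e\}$, define

$$\mathcal P_\alpha=\{p\in\Delta_m:p\le v/\alpha\}\quad(\alpha>0),\qquad \mathcal P_0=\{p\in\Delta_m:p\le e/m\}.$$

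Let $\mathcal G_{s\alpha}$ consist of the vectors $g$ such that $Hg$ is a sum of at most $H$ standard unit vectors and

$$g\le u-l-v,\qquad s-3\eta\le e^\top(l+g)+\alpha\le s.$$

Define $\mathcal P'_\beta$ and $\mathcal G'_{s\beta}$ in the same way from the column bounds. A *rounded product* is a matrix $ab^\top/s$ with

$$a=l+g+\alpha p,\qquad b=l'+g'+\beta p',\qquad (g,p,g',p')\in\mathcal G_{s\alpha}\times\mathcal P_\alpha\times\mathcal G'_{s\beta}\times\mathcal P'_\beta.$$

Every rounded product is within distance $3\eta$ of $\tilde{\mathcal T}$. Indeed, $l\le a\le u$ and $s-3\eta\le e^\top a\le s\le e^\top u$. We can thus raise $a$ to a vector $\hat a\le u$ with sum $s$, and likewise raise $b$ to $\hat b$. Then $\hat a\hat b^\top/s\in\tilde{\mathcal T}$, and

$$\|\hat a\hat b^\top-ab^\top\|_1/s\le\|\hat a-a\|_1+\|\hat b-b\|_1\le6\eta.$$

Conversely, every $X\in\tilde{\mathcal T}$ is within distance $3\eta$ of a rounded product. Choose $s$ with $\|X\|_1\le s\le\|X\|_1+\eta$. Let $a^*=Xe$ and $y=\min\{a^*-l,\theta e\}\le v$. The vector $a^*-l-y$ is at most $u-l-v$ and has at most $1/\theta$ nonzero entries. Round its entries down to multiples of $1/H=\eta\theta$ to obtain $g$. Round $e^\top y$ down to $\alpha$, and take $p=y/e^\top y$ if $\alpha>0$.

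The resulting vector $a$ satisfies $a\le a^*$ and $\|a^*-a\|_1\le2\eta$, so $g\in\mathcal G_{s\alpha}$. Treat $b^*=X^\top e$ likewise. Since $a^*b^{*\top}=\|X\|_1X$, we obtain

$$\|X-ab^\top/s\|_1\le\|X-a^*b^{*\top}/s\|_1+4\eta\le5\eta.$$

**Step 2: Convexifying the small flows.** Fix $(s,\alpha,\beta)$ for which rounded products exist. The matrices $pp'^\top$ with $p\in\mathcal P_\alpha$ and $p'\in\mathcal P'_\beta$ form a rank-one set of the kind treated in Proposition 2. Its row capacities sum to at most

$$\max\{1,m\theta/\eta\}\le4\ell\mu/\eta^2\le\mu^2.$$

Similarly, its column capacities sum to at most $\nu^2$. By (5), it has a relaxation $\mathcal W$ with error at most $\varepsilon-6\eta$ and size $n^{O(1)}\nu^{O(k)}$. Define

$$F_g=(l+g)e^\top+\alpha\,\mathrm{Id}_m,\qquad F'_{g'}=(l'+g')e^\top+\beta\,\mathrm{Id}_n,$$

$$\mathcal R_{s\alpha\beta}=\{F_gW(F'_{g'})^\top/s:\ g\in\mathcal G_{s\alpha},\ g'\in\mathcal G'_{s\beta},\ W\in\mathcal W\}.$$

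The matrices $F_g$ and $F'_{g'}$ are nonnegative with column sums at most $s\le1$. Hence the linear map $W\mapsto F_gW(F'_{g'})^\top/s$ does not increase distances. It sends $pp'^\top$ to the corresponding rounded product. Therefore, $\mathcal R_{s\alpha\beta}$ contains all rounded products of this triple, and

$$\mathcal R_{s\alpha\beta}\subseteq\mathcal C+\mathcal B(\varepsilon-3\eta).\tag{6}$$

**Step 3: The formulation.** Let $\operatorname{bin}(i)\in\{0,1\}^\ell$ be the binary expansion of $i$. We use a logarithmic encoding (see Vielma and Nemhauser, 2011):

$$g=\frac1H\sum_{h=1}^H\lambda^h,\qquad \lambda^h\ge0,\qquad e^\top\lambda^h\le1,\qquad \sum_{i=1}^m\lambda_i^h\operatorname{bin}(i)=z^h.$$

If $z^h$ is binary, it is a vertex of the cube, so $\lambda^h$ is zero or a standard unit vector. Encode $g'$ in the same way. This takes $2H\ell\le B$ binary variables. Since $e^\top We=1$,

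$$F_gW(F'_{g'})^\top=(l+g)(l'+g')^\top+\beta(l+g)e^\top W+\alpha We(l'+g')^\top+\alpha\beta W.$$

After substituting the encodings, each of the $n^{O(1)}$ nonlinear terms is the product of a $0/1$-valued variable and a variable in $[0,1]$. The McCormick inequalities model these products exactly. We obtain a polytope $\Pi_{s\alpha\beta}\subseteq\mathbb R^{m\times n}\times[0,1]^{2H\ell}$, with a linear formulation of size $n^{O(1)}\nu^{O(k)}$, whose points with binary $z$ project onto $\mathcal R_{s\alpha\beta}$.

Let $\Pi$ be the convex hull of these $O(\eta^{-3})$ polytopes. It has a formulation of size $n^{O(1)}\nu^{O(k)}$ by Balas (1998). A point of $\Pi$ with binary $z$ is a convex combination of points of the $\Pi_{s\alpha\beta}$ with the same $z$. Its $X$-part therefore lies in the convex set on the right of (6). By Step 1, adding $\mathcal B(3\eta)$ to the set of these $X$-parts gives a relaxation of $\tilde{\mathcal T}$ with error at most $\varepsilon$. Its size is as claimed by (5). ∎

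### 2.3 A Matching Lower Bound

Let $\tilde{\mathcal T}(q,M,N)$ be the instance with rows $[q]\times[M]$, columns $[q]\times[N]$, $l=0$, $l'=0$, $L=U=1$, and all row and column capacities equal to $1/q$. Its hull $\mathcal C(q,M,N)$ is the convex hull of the matrices

$$X_{IJ}=\mathbf 1_I\mathbf 1_J^\top/q^2,\qquad |I|=|J|=q.$$

The first coordinate divides the rows, and also the columns, into $q$ groups. A *transversal* contains one index from each group. We call $X_{IJ}$ a *transversal matrix* if $I$ and $J$ are transversals.

#### 2.3.1 Low-Degree Approximation of Semidefinite Factors

A function on $\Omega^q$ has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ of its $q$ arguments. We recall two matrix inequalities.

- If $A,A'\succeq0$, then $\|A^{1/2}-A'^{1/2}\|_F^2\le\|A-A'\|_*$ (Powers and Størmer, 1970).
- Let $Y_j$ be independent, centered, symmetric random matrices of order $D$, with operator norms at most $b_j$. Then $\Pr[\lambda_{\max}(\sum_jY_j)\ge t]\le D\exp(-t^2/(8\sum_jb_j^2))$ for $t\ge0$ (Tropp, 2012, Theorem 1.3).

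The induction on weighted Gram matrices in the next lemma follows the Fourier smoothing theorem of OpenAI (2026). That theorem needs a variance bound that is exponentially small in $|\Omega|$, whereas our $\Omega$ will be the set of all sign columns. By tracking the trace of the Gram matrix and using the two inequalities above, we obtain a condition that involves only $\ln|\Omega|$.

**Lemma 1.** *Let $G=(G_j)_{j\in[q]\times[N]}$ consist of independent samples from a distribution with finite support $\Omega$. Let $Q(G)\succeq0$ have order $r$ and trace at most $2$. Suppose that $w\ge1$ and*

$$N\ge32q^2w^2\big(1+\ln(r|\Omega|^q)\big).$$

*Then there is a transversal $J$ with the following property. For every integer $d\ge1$, the function $Q_J(Z)=\mathbb E[Q\mid G_J=Z]$ on $\Omega^q$ satisfies*

$$\|Q_J-\tilde Q\|_{L^2}\le7\,(3q/\sqrt w)^d$$

*for some function $\tilde Q\succeq0$ of degree at most $2d$.*

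*Proof.* Choose an orthonormal basis $\phi_0=1,\phi_1,\dots$ of $L^2(\Omega)$, and put

$$v(z)=(1,\ w^{-1/2}\phi_1(z),\ w^{-1/2}\phi_2(z),\dots)^\top,\qquad V_h=v(z_h)\otimes\dots\otimes v(z_1)\otimes \mathrm{Id}_r.$$

For $h=0,\dots,q$, we construct indices $j_1,\dots,j_h$ in the first $h$ groups and matrices $K_h(y)\succeq0$ of order $r|\Omega|^h$, where $y$ lists the variables of the later groups. They will satisfy

$$\mathbb E[Q\mid G_{j_1}=z_1,\dots,G_{j_h}=z_h,\ y]=V_h^\top K_h(y)V_h,\qquad \|\operatorname{tr}K_h\|_{L^2}\le2(1+1/q)^h.\tag{7}$$

Start with $K_0=Q$. For the induction step, write $K_{h-1}=K(x,y)$, where $x=(x_1,\dots,x_N)$ is group $h$. Define

$$\bar K(y)=\mathbb E_xK,\qquad K^{(j)}(z,y)=\mathbb E[K\mid x_j=z,\ y],\qquad \Gamma_j(y)=\mathbb E_z\|K^{(j)}-\bar K\|_*.$$

We first find an index with small $\Gamma_j$. Fix $y$. Let $O_j(z)$ be the matrix sign of $K^{(j)}(z,y)-\bar K(y)$, and let $Y_j=O_j(x_j)-\mathbb EO_j$. The $Y_j$ are independent and centered, have operator norm at most $2$, and satisfy $\mathbb E_x\operatorname{tr}(KY_j)=\Gamma_j(y)$.

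For a Euclidean unit vector $a\in\mathbb R^N$, let $\lambda$ be the positive part of $\lambda_{\max}(\sum_ja_jY_j)$. With $D=r|\Omega|^q$, Tropp's inequality gives

$$\mathbb E_x\lambda^2\le\int_0^\infty\min\{1,D\exp(-t/32)\}\,dt=32(1+\ln D).$$

Since $K\succeq0$, we have $\sum_ja_j\Gamma_j(y)\le\mathbb E_x[\lambda\operatorname{tr}K]$. Applying the Cauchy–Schwarz inequality and maximizing over $a$ yields

$$\sum_j\Gamma_j(y)^2\le32(1+\ln D)\,\mathbb E_x(\operatorname{tr}K)^2.$$

After averaging over $y$, we find an index $j$ with $\|\Gamma_j\|_{L^2}\le\|\operatorname{tr}K\|_{L^2}/(qw)$. We take this member of group $h$ as $j_h$.

Next, for each $y$, expand $R(z)=K^{(j)}(z,y)^{1/2}=\sum_iR_i\phi_i(z)$. Form the block row $W=[R_0,\sqrt wR_1,\sqrt wR_2,\dots]$ and set $K_h(y)=W^\top W$. We have $R(z)=W(v(z)\otimes\mathrm{Id})$, which gives the identity in (7). Moreover,

$$\operatorname{tr}K_h=\|R_0\|_F^2+w\,\mathbb E_z\|R-R_0\|_F^2\le\operatorname{tr}\bar K+w\,\mathbb E_z\|R-\bar K^{1/2}\|_F^2\le\operatorname{tr}\bar K+w\Gamma_j.$$

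The first inequality uses $R_0=\mathbb E_zR$, and the second is the Powers–Størmer inequality. Thus $\|\operatorname{tr}K_h\|_{L^2}\le(1+1/q)\|\operatorname{tr}K\|_{L^2}$, and the induction is complete.

Finally, $K_q$ is a constant matrix. Let $F=K_q^{1/2}V_q$, so that $F^\top F=Q_J$ and $\|F\|_F\le\sqrt2$ everywhere. For $S\subseteq[q]$, let $F_S$ collect the terms of its product-basis expansion that are nonconstant exactly in the arguments of $S$. By the definition of $V_q$,

$$\sum_Sw^{|S|}\|F_S\|_{L^2}^2=\operatorname{tr}K_q\le6.$$

Hence $\tilde F=\sum_{|S|\le d}F_S$ satisfies $\|F-\tilde F\|_{L^2}\le\sqrt6\,w^{-d/2}$. Each $F_S$ is a signed sum of $2^{|S|}$ conditional expectations of $F$, so $\|\tilde F\|_F\le\sqrt2(3q)^d$ everywhere. Take $\tilde Q=\tilde F^\top\tilde F$. The result follows from

$$\|Q_J-\tilde Q\|_F\le(\|F\|_F+\|\tilde F\|_F)\,\|F-\tilde F\|_F.\qquad∎$$

#### 2.3.2 Relaxations without Binary Variables

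We test a relaxation on random objectives, using the truncated likelihood ratio of a planted submatrix. This device comes from the pseudo-calibration method of Barak et al. (2016). Brown-Cohen and Raghavendra (2020) used it for LP lower bounds.

**Proposition 3.** *Let $0<\gamma<\rho<1$, and let $d\le q$, $M$ and $N$ be positive integers with*

$$M\ge q\exp(8d\,\delta(\rho)),\qquad N\ge(3q)^{32}M^2,\qquad \gamma^2q\ge50\ln N.\tag{8}$$

*Suppose that $\mathcal R\subseteq\mathcal C(q,M,N)+\mathcal B(\rho-\gamma)$ contains all transversal matrices and has a formulation of size $r$ without binary variables. Then $r+1\ge\gamma N^{d/16}/28$.*

*Proof.* We may assume that $r+1\le N^d$.

**Step 1: Factorization.** Let $G\in\{-1,1\}^{qM\times qN}$ have independent entries with mean $-\rho$. Call $G$ *good* if every $q\times q$ submatrix has average at most $-\rho+\gamma$. By Hoeffding's inequality and (8),

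$$\Pr[G\text{ is not good}]\le(q^2MN)^q\exp(-\gamma^2q^2/2)\le N^{-23q}.\tag{9}$$

For good $G$ and $X\in\mathcal R$, we have $\langle G,X\rangle\le-(\rho-\gamma)+2(\rho-\gamma)=\rho-\gamma$.

The factorization theorem (Gouveia et al., 2013; Braun et al., 2019) applies to finitely many points of such a set $\mathcal R$ and finitely many affine functions that are nonnegative on $\mathcal R$. It states that the matrix of their values has a positive semidefinite factorization of order $r+1$. Thus, for transversals $I,J$ and good $G$,

$$\rho-\gamma-\langle G,X_{IJ}\rangle=\operatorname{tr}(P_{IJ}Q(G)),\qquad P_{IJ},Q(G)\succeq0.$$

We may assume that $\operatorname{tr}P_{IJ}\le r+1$ and $\operatorname{tr}Q(G)\le2$. To see this standard normalization, restrict all factors to the span of the ranges of the $P_{IJ}$. Choose a matrix of maximum determinant in their convex hull, and make it the identity by a congruence. First-order optimality gives the first bound. The second holds because $\operatorname{tr}Q(G)$ is now an average of values that are at most $2$.

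Set $Q(G)=0$ if $G$ is not good. We apply Lemma 1 to the columns of $G$, with $\Omega=\{-1,1\}^{qM}$ and $w=N^{1/4}$. Its hypothesis holds because (8) gives

$$1+\ln((r+1)|\Omega|^q)\le3q^2M,\qquad 96q^4M\le\sqrt N.$$

Fix the resulting $J$ and $\tilde Q$. Write $Z=G_J$, with columns $Z_1,\dots,Z_q$, and put

$$f_I(Z)=\rho-\gamma-\mathbf 1_I^\top Ze/q^2,\qquad b(Z)=\Pr[G\text{ is not good}\mid Z].$$

Taking conditional expectations in the factorization gives

$$f_I=\operatorname{tr}(P_{IJ}\tilde Q)+\operatorname{tr}\big(P_{IJ}(Q_J-\tilde Q)\big)+f_Ib.\tag{10}$$

**Step 2: The test functions.** The *planted distribution* for $I$ changes the means of the entries of $Z$ in the rows of $I$ from $-\rho$ to $\rho$. Its density is $\prod_h\psi_I(Z_h)$, where $\psi_I(z)=\prod_{i\in I}\frac{1+\rho z_i}{1-\rho z_i}$. Define

$$D_I(Z)=\sum_{S\subseteq[q],\ |S|\le2d}\ \prod_{h\in S}(\psi_I(Z_h)-1).$$

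The omitted terms of the density are orthogonal to every function $f$ of degree at most $2d$. For such $f$, therefore, $\mathbb E[D_If]$ is its planted expectation. In particular,

$$\mathbb E[D_If_I]=-\gamma,\qquad \mathbb E[D_I\operatorname{tr}(P_{IJ}\tilde Q)]\ge0.\tag{11}$$

Let $\chi=(1+3\rho^2)/(1-\rho^2)\le\exp(4\delta(\rho))$. A direct calculation gives $\mathbb E[\psi_I\psi_{I'}]=\chi^{|I\cap I'|}$, so

$$0\le\mathbb E[D_ID_{I'}]=\sum_{s\le2d}\binom qs(\chi^{|I\cap I'|}-1)^s\le(2q)^{2d}\chi^{2d|I\cap I'|}.$$

For independent uniform transversals $I$ and $I'$, the last factor has mean at most $(1+\chi^{2d}/M)^q\le3$, by (8). Expanding the square shows that all matrices $A_I$ not depending on $Z$ satisfy

$$\|\mathbb E_I[D_IA_I]\|_{L^2}\le2(2q)^d\max_I\|A_I\|_F.\tag{12}$$

**Step 3: Comparison.** Multiply (10) by $D_I$ and average over $I$ and $Z$. By (11), the last two terms must together contribute at most $-\gamma$.

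By (12), Lemma 1 and the Cauchy–Schwarz inequality, the first of these contributions has absolute value at most

$$14(r+1)(6q^2/N^{1/8})^d\le14(r+1)N^{-d/16}.$$

For the second, write $f_I=\langle\mathbf 1_Ie^\top/q^2,\ (\rho-\gamma)ee^\top-Z\rangle$. The two matrices have Frobenius norms $1/q$ and at most $2q\sqrt M$. By (9), $\|b\|_{L^2}\le N^{-11q}$. By (12), this contribution has absolute value at most

$$4(2q)^d\sqrt M\,N^{-11q}\le4N^{-9}\le\gamma/2,$$

where we used $\gamma\ge1/q\ge1/N$. Hence $\gamma/2\le14(r+1)N^{-d/16}$. ∎

#### 2.3.3 Removing the Binary Variables

Fixing the binary variables leaves a convex set that may contain only a $2^{-B}$ fraction of the transversal matrices. We show that such a set nearly contains a complete copy of a smaller instance.

**Lemma 2.** *Let $M,N\ge2$. Suppose that $\tilde{\mathcal T}(tq,M,N)$ has a relaxation of size $r$ with $B$ binary variables and error at most $\varepsilon$. Put*

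$$\zeta=\sqrt{B/(tq)}+\sqrt{2\ln(MN)/t}.$$

*Then some set $\mathcal R'\subseteq\mathcal C(q,M,N)+\mathcal B(\varepsilon+\zeta)$ contains all transversal matrices of $\tilde{\mathcal T}(q,M,N)$ and has a formulation of size at most $r+2q^2MN+1$ without binary variables.*

*Proof.* Label the groups of the large instance by $[t]\times[q]$, and their members by $\mathbb Z_M$ or $\mathbb Z_N$. Its transversal matrices $X_\xi$ are then indexed by

$$\xi\in\Xi=\mathbb Z_M^{t\times q}\times\mathbb Z_N^{t\times q}.$$

Changing one coordinate of $\xi$ moves $X_\xi$ by distance $1/(tq)$. For some value of the binary variables, the resulting convex set $\mathcal R_0$ contains $X_\xi$ for all $\xi$ in a set $A\subseteq\Xi$ of density at least $2^{-B}$.

Let $\varphi(\xi)$ be the Hamming distance from $\xi$ to $A$. For uniform $\xi$, the bounded differences inequality (McDiarmid, 1989) bounds the probability of a deviation of $\lambda$ from the mean, in each direction, by $\exp(-\lambda^2/(tq))$. Since $\Pr[\varphi=0]\ge2^{-B}$, the lower tail gives $\mathbb E\varphi\le\sqrt{tqB}$. The upper tail then gives

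$$\Pr[\varphi>tq\zeta]\le(MN)^{-2q}.$$

The small instance has $(MN)^q$ transversal matrices $X_\sigma$, with $\sigma\in\mathbb Z_M^q\times\mathbb Z_N^q$. Let $\bar\sigma\in\Xi$ consist of $t$ copies of $\sigma$. By a union bound over a uniformly random shift, there is $\xi^0\in\Xi$ with

$$\varphi(\xi^0+\bar\sigma)\le tq\zeta\qquad\text{for every }\sigma.\tag{13}$$

Let $\Psi$ be the linear map that adds row $(s,h,x)$ into row $(h,x-\xi^0_{sh})$, using the row part of $\xi^0$, and treats the columns likewise. It does not increase distances or ranks. Each new row or column is a sum of exactly $t$ old ones, so $\Psi$ maps $\mathcal C(tq,M,N)$ into $\mathcal C(q,M,N)$. It also sends $X_{\xi^0+\bar\sigma}$ to $X_\sigma$. By (13), the set $\mathcal R'=\Psi(\mathcal R_0)+\mathcal B(\zeta)$ has the required properties. ∎

*Proof of Theorem 1(b).* Take $\gamma=\varepsilon(1-\varepsilon)/8$ and $\rho=\varepsilon+2\gamma$, and set

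$$q=\Big\lceil\frac{50\ln n}{\gamma^2}\Big\rceil,\quad M=\lceil\mu^{1/10}\rceil,\quad N=\lceil\nu^{1/2}\rceil,\quad d=\Big\lfloor\frac{\ln\mu}{400\,\delta(\varepsilon)}\Big\rfloor,\quad t=q(B+1).$$

For large $c_1$, (1) and (2) give $3q\le\mu^{1/200}$ and $128\le d\le q$. The conditions (8) hold because

$$q\exp(8d\,\delta(\rho))\le\mu^{1/200+1/25}\le M,\qquad (3q)^{32}M^2\le4\mu^{0.36}\le N\le n.$$

Since $q^2M\le\mu$ and $q^2N\le\nu$, the instance $\tilde{\mathcal T}(tq,M,N)$ has at most $m$ rows and $n$ columns. Pad it with rows and columns of capacity zero. Projecting these away from a relaxation increases neither its size nor its error.

Consider a relaxation of size $r$ with at most $B$ binary variables and error at most $\varepsilon$. In Lemma 2, we have $\zeta\le1/q+2\sqrt{\ln n/q}\le\gamma$, so $\varepsilon+\zeta\le\rho-\gamma$. Proposition 3 gives

$$r+2q^2MN+2\ge\gamma N^{d/16}/28\ge N^{d/16-1}.$$

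As $2q^2MN+2\le N^3$ and $d\ge128$, it follows that $r\ge N^{d/32}$. Hence $\ln r\ge d\ln\nu/64\ge c_0\Phi$ with $c_0=1/51200$. ∎

## 3 The Pooling Problem

We now relate the error of a relaxation to its duality gap. Consider a network with $m$ sources, one pool and $n$ terminals, where $x_{ij}$ is the flow from source $i$ to terminal $j$. The feasible flows form the set $\tilde{\mathcal T}$.

As in the mining instances used by Jalilian and Kocuk (2023), let the objective be a penalty for exceeding specifications. There are $n$ contaminants, and source $i$ contains contaminant $j$ at concentration $\lambda_{ij}\in[0,1]$. Terminal $j$ charges one unit for each unit of contaminant $j$ that it receives. The optimal penalty and the dual bound of a relaxation $\mathcal R$ are

$$\mathrm{OPT}=\min_{X\in\tilde{\mathcal T}}\langle\lambda,X\rangle,\qquad \mathrm{LB}=\inf_{X\in\mathcal R\cap\mathcal T}\langle\lambda,X\rangle.$$

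**Proposition 4.** *Assume (1) and $L=U=1$. The relaxation of Theorem 1(a) satisfies $\mathrm{OPT}-\mathrm{LB}\le\varepsilon$ for all concentrations. For the capacities of Theorem 1(b), every relaxation with at most $B$ binary variables and size less than $\exp(c_0\Phi)-8mn$ satisfies*

$$\frac{\mathrm{OPT}-\mathrm{LB}}{\mathrm{OPT}}\ge\mathrm{OPT}-\mathrm{LB}>\varepsilon$$

*for some concentrations.*

*Proof.* Apply (3) with $\mathcal K=\mathcal C$ and $G=ee^\top-\lambda$. It shows that the supremum of $\mathrm{OPT}-\mathrm{LB}$ over all concentrations equals the error of $\mathcal R\cap\mathcal T$. This proves the first claim. For the second, $\mathcal R\cap\mathcal T$ has size less than $\exp(c_0\Phi)$, so its error exceeds $\varepsilon$. Finally, $0\le\mathrm{LB}\le\mathrm{OPT}\le1$. ∎

With the parameters of Corollary 1, polynomial-size relaxations with at most $n^{1-a}$ binary variables thus have worst-case duality gaps that tend to 100%, even for a single pool.

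**Remark 1.** The lower bound concerns relaxations that are built from the capacities, before the concentrations are known. It does not restrict cuts or bound tightening that use the objective or the specifications. Proposition 1 quantifies one benefit of bound tightening: the level $k$ that it requires for a given error is proportional to $\ln\min\{m,e^\top u/L\}$, up to rounding.

## 4 Conclusion

We determined how size, error and the number of binary variables trade off in relaxations of the rank-one set of a pool. Up to constants in the exponent and a polynomial factor, $B$ binary variables have the same effect as dividing both dimensions by $B+1$. At this level of precision, conic constraints offer no advantage over linear ones.

The results are asymptotic and worst-case. We have not optimized the constants, and we make no claim about computational performance. Errors too small for (1), and formulations with unbounded integer variables, remain open.
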